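# A short proof of a corrected formula for higher-order adjacent derivatives of perturbation maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Tung's formulas for the higher-order adjacent derivatives of the perturbation, proper perturbation and weak perturbation maps of a finite-dimensional parametric vector optimization problem. The formulas are false as stated, and we give counterexamples for every order. Under the original differentiability, compactness, Hölder and domination assumptions, including single-valuedness of the first two maps, we prove a corrected formula by a short direct argument. It yields the original formulas when the constraint map is also proto-differentiable. Under the same original assumptions, we also characterize the instances in which those formulas hold.

**MSC:** 90C31; 90C29; 49J52; 49J53

**Keywords:** higher-order adjacent derivative; parametric vector optimization; perturbation map; proto-differentiability; counterexample

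## 1 Introduction

A basic question in sensitivity analysis is whether differentiation commutes with taking efficient points. Tanino [1] studied it with contingent derivatives, and this work was continued in [2, 3]. Proto-differentiability, the agreement of the contingent and adjacent derivatives, is due to Rockafellar [4]. The higher-order derivatives used below were applied to sensitivity analysis in [5]. Luc, Soleimani-damaneh and Zamani [6] computed the semi-derivative of the efficient value map at uniformly efficient values. Bao and Cao [7] obtained second-order formulas under semi-derivability and regularity assumptions.

Tung [8] sought higher-order formulas that need no proto-differentiability. Let $f$ be the objective, $X$ the constraint map and $F(u)=f(X(u),u)$. Let $M$ select the minimal, properly minimal or weakly minimal points of a set, and put $G(u)=M(F(u))$. With base points omitted, the main result of [8], stated there in three versions as Theorems 4.1–4.3, asserts that

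$$D^{bm}G(u)=M\big(D^{bm}F(u)\big)=M\{L(x,u): x\in D^bX(u)\}.\tag{1}$$

Here $D^b$ and $D^{bm}$ are the adjacent derivatives of orders $1$ and $m$, and $L$ is the $m$th-order term of $f$.

**This result cannot be proved as stated, because it is false.** Under its hypotheses, the first equality can fail for $m=1$ and the second for every $m$. Without adding any hypothesis, we prove instead that

$$D^{bm}G(u)=D^{bm}F(u)\cap M\{L(x,u): x\in DX(u)\},\tag{2}$$

where $DX$ is the contingent derivative. Formula (1) follows when $DX(u)=D^bX(u)$. We know of no earlier correction of these theorems.

The argument in [8] passes through a calculus for the profile map $F+K$ (Propositions 3.1–3.5 there) and five further propositions. Our proof of (2) uses one elementary proposition and one short argument for each inclusion, with no profile maps.

The ingredients have precedents. The chain-rule computation is that of [8, Proposition 4.5]. One inclusion adapts the comparison in [8, Propositions 4.2 and 4.4]. The change is that the competing point determines the step sizes, so it only has to lie in the contingent derivative. The other inclusion is the classical domination argument for lower semicontinuity of efficient sets (cf. Tanino and Sawaragi [9]), applied to difference quotients.

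Section 2 fixes the definitions, and Section 3 treats the feasible map. Section 4 proves (2), determines when (1) holds, and gives the counterexamples.

## 2 Preliminaries

Throughout, $m\ge1$ is an integer, $\mathbb B$ is a closed unit ball, and $K\subseteq\mathbb R^q$ is a pointed closed convex cone. We use the global notions of efficiency. For $a\in S\subseteq\mathbb R^q$:

- (i) $a\in\operatorname{Min}_KS$ iff $(S-a)\cap(-K)=\{0\}$;
- (ii) $a\in\operatorname{PrMin}_KS$ iff $(S-a)\cap(-K')=\{0\}$ for some convex cone $K'\ne\mathbb R^q$ with $K\setminus\{0\}\subseteq\operatorname{int}K'$;
- (iii) when $\operatorname{int}K\neq\emptyset$, $a\in\operatorname{WMin}_KS$ iff $(S-a)\cap(-\operatorname{int}K)=\emptyset$.

Thus $\operatorname{PrMin}_KS\subseteq\operatorname{Min}_KS\subseteq\operatorname{WMin}_KS$. Each of these operators $M$ commutes with translations and positive dilations, and

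$$S'\cap M(S)\subseteq M(S')\quad\text{whenever } S'\subseteq S.\tag{3}$$

Since $K$ is closed and pointed, there is a linear functional $\varphi$ that is positive on $K\setminus\{0\}$. Every minimizer of $\varphi$ on $S$ is properly minimal: take $K'=\{\varphi>0\}\cup\{0\}$. In particular,

$$a\in S\subseteq a+K\quad\Longrightarrow\quad \operatorname{PrMin}_KS=\operatorname{Min}_KS=\{a\}.\tag{4}$$

**Definition 2.1** (see [5, 8]) For $H:\mathbb R^p\rightrightarrows\mathbb R^k$ and $z_0\in H(u_0)$, put

$$H_t(u):=t^{-m}\big(H(u_0+tu)-z_0\big),\qquad t>0.$$

The $m$th-order *contingent* and *adjacent derivatives* of $H$ at $(u_0,z_0)$ are

$$D^mH(u):=\{v:\exists t_n\downarrow0,\ \exists(u_n,v_n)\to(u,v),\ v_n\in H_{t_n}(u_n)\},$$

$$D^{bm}H(u):=\{v:\forall t_n\downarrow0,\ \exists(u_n,v_n)\to(u,v),\ v_n\in H_{t_n}(u_n)\}.$$

For $m=1$ we write $DH$ and $D^bH$. It suffices to check the memberships for large $n$, since $0\in H_t(0)$.

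**Definition 2.2** (see [8]) The map $H$ is *$m$th-order $u$-directionally compact* at $(u_0,z_0)$ if every sequence $v_n\in H_{t_n}(u_n)$ with $t_n\downarrow0$ and $u_n\to u$ has a convergent subsequence. It is *locally Hölder continuous of order $m$* at $u_0$ if, for some $\lambda>0$ and all $a,b$ near $u_0$,

$$H(a)\subseteq H(b)+\lambda\|a-b\|^m\mathbb B.$$

For $m=1$ we say *locally Lipschitz*.

Now let $f:\mathbb R^l\times\mathbb R^p\to\mathbb R^q$ and $X:\mathbb R^p\rightrightarrows\mathbb R^l$. The feasible map is $F(u):=\{f(x,u):x\in X(u)\}$. Fix $x_0\in X(u_0)$ and put $y_0:=f(x_0,u_0)$. Quotients and derivatives of $X$ are always of order $1$ at $(u_0,x_0)$. Those of maps into the objective space are of order $m$ at $(u_0,y_0)$.

**Definition 2.3** (see [8]) The map $f$ is *$m$th-order Fréchet differentiable* at $(x_0,u_0)$ if

$$f(x_0+x,u_0+u)=y_0+L(x,u)+o(\|(x,u)\|^m),$$

where $L(x,u)=d^mf(x_0,u_0)((x,u),\dots,(x,u))$ for an $m$-linear map $d^mf(x_0,u_0)$.

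In this convention there are no terms of orders $1,\dots,m-1$. Put $f_t(x,u):=t^{-m}(f(x_0+tx,u_0+tu)-y_0)$, so that $F_t(u)=f_t(X_t(u),u)$. The expansion gives

$$f_{t_n}(x_n,u_n)\to L(x,u)\quad\text{whenever } t_n\downarrow0,\ (x_n,u_n)\to(x,u).\tag{5}$$

## 3 Higher-order derivatives of the feasible map

From now on a direction $u\in\mathbb R^p$ is fixed, and

$$Q:=\{L(x,u):x\in D^bX(u)\},\qquad A:=D^{bm}F(u),\qquad E:=D^mF(u).$$

We use the following hypotheses.

- **(H1)** $f$ is $m$th-order Fréchet differentiable at $(x_0,u_0)$.
- **(H2)** $X$ is first-order $u$-directionally compact at $(u_0,x_0)$.
- **(H3)** $F$ is locally Hölder continuous of order $m$ at $u_0$, or $X$ is locally Lipschitz at $u_0$.

**Proposition 3.1** *Assume* (H1) *and* (H2). *Then:*

- (i) *$F$ is $m$th-order $u$-directionally compact at $(u_0,y_0)$.*
- (ii) *$Q\subseteq A\subseteq E=\{L(x,u):x\in DX(u)\}$.*
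- (iii) *If* (H3) *also holds, then for each $w\in E$ there is a sequence $t_n\downarrow0$ such that, for every $u_n\to u$, there are $w_n\to w$ with $w_n\in F_{t_n}(u_n)$ for large $n$.*

*Proof* Let $t_n\downarrow0$, $u_n\to u$ and $w_n\in F_{t_n}(u_n)$. Write $w_n=f_{t_n}(x_n,u_n)$ with $x_n\in X_{t_n}(u_n)$. By (H2), along a subsequence $x_n\to x\in DX(u)$, and then $w_n\to L(x,u)$ by (5). This proves (i) and shows that every point of $E$ has the stated form.

Conversely, apply $f_{t_n}$ to the sequences defining a point $x$ of $DX(u)$ or of $D^bX(u)$. By (5), $L(x,u)$ lies in $E$ or in $A$, respectively. Since $A\subseteq E$, (ii) follows.

For (iii), suppose first that $F$ is Hölder. Choose $t_n\downarrow0$ and $(u_n',w_n')\to(u,w)$ with $w_n'\in F_{t_n}(u_n')$. For any $u_n\to u$ and large $n$,

$$w_n'\in F_{t_n}(u_n)+\lambda\|u_n'-u_n\|^m\mathbb B,$$

which provides $w_n$. If instead $X$ is Lipschitz, write $w=L(x,u)$ with $x\in DX(u)$. The same argument for $X$ gives $t_n\downarrow0$ and, for any $u_n\to u$, points $x_n\in X_{t_n}(u_n)$ tending to $x$. Take $w_n=f_{t_n}(x_n,u_n)$. □

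The next proposition is not needed for (2). It serves only to decide when (1) holds.

**Proposition 3.2** *Assume* (H1) *and* (H2). *Then:*

- (i) *$A$ is compact.*
- (ii) *If $m\ge2$ and $F$ is locally Hölder continuous of order $m$ at $u_0$, then $F(a)=\{y_0\}$ for all $a$ near $u_0$.*

*Proof* (i) A point $v$ lies in $A$ iff the distance from $(u,v)$ to the graph of $F_t$ tends to $0$ as $t\downarrow0$. These distances are $1$-Lipschitz in $v$, so $A$ is closed. Suppose that $v_n\in A$ and $\|v_n\|\to\infty$. Choose $t_n\downarrow0$ and $(u_n,w_n)$ in the graph of $F_{t_n}$ within $1/n$ of $(u,v_n)$. Then $\|w_n\|\to\infty$, contrary to Proposition 3.1(i).

(ii) Let $a,b$ lie in a ball about $u_0$ on which the Hölder estimate holds. Dividing $[a,b]$ into $N$ equal parts gives

$$F(a)\subseteq F(b)+\lambda N^{1-m}\|a-b\|^m\mathbb B.$$

Letting $N\to\infty$ shows that $\operatorname{cl}F(a)$ is the same set $S\ni y_0$ throughout the ball. Given $y\in S$, choose $t_n\downarrow0$ and $y_n\in F(u_0+t_nu)$ with $y_n\to y$. By Proposition 3.1(i), $t_n^{-m}(y_n-y_0)$ has a convergent subsequence, so $y=y_0$. □

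## 4 Higher-order adjacent derivatives of perturbation maps

We treat the perturbation, proper perturbation and weak perturbation maps together. Put $G(a):=M(F(a))$, where the operator $M$ and a cone $C$ are chosen in one of three ways:

- (a) $M=\operatorname{Min}_K$ and $C=K$;
- (b) $M=\operatorname{PrMin}_K$ and $C=K$;
- (c) $\operatorname{int}K\ne\emptyset$, $M=\operatorname{WMin}_K$, and $C$ is a closed convex cone contained in $\operatorname{int}K\cup\{0\}$.

As in [8], it is understood that $y_0\in G(u_0)$, so that $D^{bm}G$ is defined. The last hypothesis is domination.

- **(H4)** For all $a$ near $u_0$, $F(a)\subseteq G(a)+C$, and in cases (a) and (b) the set $G(a)$ is a singleton.

**Remark 4.1** Theorems 4.1, 4.2 and 4.3 of [8] concern cases (a), (b) and (c), respectively. They assume (H1), (H2), the first alternative of (H3), and (H4). They also assume continuity of $d^mf$ and directional compactness of $F$, neither of which we need to assume.

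### 4.1 The corrected formula

**Theorem 4.1** *Assume* (H1)–(H4). *In each of the cases* (a)–(c),

$$D^{bm}G(u)=A\cap M(E),$$

*and hence* (2) *holds. If in addition $DX(u)=D^bX(u)$, then* (1) *holds.*

*Proof* Whenever $t_n\downarrow0$ and $u_n\to u$, translation and dilation give, for large $n$,

$$G_{t_n}(u_n)=M\big(F_{t_n}(u_n)\big),\qquad F_{t_n}(u_n)\subseteq G_{t_n}(u_n)+C.\tag{6}$$

Let $v\in A\cap M(E)$, and let $t_n\downarrow0$ be arbitrary. Choose $(u_n,v_n)\to(u,v)$ with $v_n\in F_{t_n}(u_n)$. By (6), there are $w_n\in G_{t_n}(u_n)$ with $v_n-w_n\in C$. Any cluster point $w$ of $(w_n)$ satisfies $w\in E$ and $v-w\in C$, so $w=v$ because $v\in M(E)$. Every subsequence of $(w_n)$ has a cluster point, by Proposition 3.1(i). Hence the whole sequence tends to $v$, and $v\in D^{bm}G(u)$.

Conversely, let $v\in D^{bm}G(u)$. Then $v\in A$, since $G\subseteq F$. Given $w\in E$, take $t_n$ from Proposition 3.1(iii). For these $t_n$, choose $(u_n,v_n)\to(u,v)$ with $v_n\in G_{t_n}(u_n)$, and then $w_n\in F_{t_n}(u_n)$ with $w_n\to w$. In case (c), (6) gives $v_n-w_n\notin\operatorname{int}K$, so $v-w\notin\operatorname{int}K$. As $w$ was arbitrary, $v\in M(E)$. In cases (a) and (b), $G_{t_n}(u_n)=\{v_n\}$, so (6) gives $w_n-v_n\in K$. Passing to the limit,

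$$E\subseteq v+K,\tag{7}$$

and $v\in M(E)$ by (4).

This proves the equality, and Proposition 3.1(ii) turns it into (2). If $DX(u)=D^bX(u)$, the same proposition gives $Q=A=E$, and (1) follows. □

For $m\ge2$, Proposition 3.2(ii) shows that the hypotheses of [8] force $F$ to be locally constant. The second alternative of (H3) admits nonconstant problems.

**Example 4.1** Let $m\ge2$, $p=q=l=1$, $K=C=\mathbb R_+$ and $x_0=u_0=0$. Take $f(x,u)=x^m$ and $X(u)=[|u|,2|u|]$. Then (H1)–(H4) hold with $X$ Lipschitz. Since $X_t=X$, we have $DX(u)=D^bX(u)=X(u)$. Theorem 4.1 gives $D^{bm}G(u)=\{|u|^m\}$.

### 4.2 The range of validity of the original formulas

In our notation, (1) reads $D^{bm}G(u)=M(A)=M(Q)$.

**Theorem 4.2** *Assume* (H1)–(H4).

- (i) *In cases* (a) *and* (b), (1) *holds iff $A=\emptyset$ or $E\subseteq v+K$ for some $v\in Q$.*
- (ii) *In case* (c), (1) *holds iff $M(A)\subseteq Q\cap M(E)$.*
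- (iii) *Suppose that $m\ge2$ and $F$ is locally Hölder continuous of order $m$ at $u_0$. Then, in all three cases, the first equality in* (1) *holds, and the second holds iff $D^bX(u)\ne\emptyset$.*

*Proof* (i) If $A=\emptyset$, all three sets in (1) are empty. If $E\subseteq v+K$ with $v\in Q$, then $M(Q)=M(A)=M(E)=\{v\}$ by (4), and Theorem 4.1 gives (1).

Conversely, suppose that (1) holds and $A\ne\emptyset$. A minimizer $v$ of $\varphi$ on the compact set $A$ belongs to $M(A)$. By (1), it belongs to $Q$ and to $D^{bm}G(u)$, so (7) applies.

(ii) Necessity follows from Theorem 4.1. Suppose that $M(A)\subseteq Q\cap M(E)$. By (3) and Theorem 4.1,

$$M(A)=A\cap M(E)=D^{bm}G(u),\qquad M(A)\subseteq M(Q).$$

Let $v\in Q\setminus M(A)$, and choose $w\in A$ with $v-w\in\operatorname{int}K$. A minimizer $w'$ of $\varphi$ on the compact set $A\cap(w-K)$ lies in $\operatorname{Min}_KA\subseteq M(A)\subseteq Q$. Since $v-w'\in\operatorname{int}K$, we get $v\notin M(Q)$. Thus $M(Q)=M(A)$.

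(iii) By Proposition 3.2(ii), $G=F=\{y_0\}$ near $u_0$, so $D^{bm}G(u)=M(A)=A=\{0\}$. As $Q\subseteq A$, we have $M(Q)=\{0\}$ iff $Q\neq\emptyset$, that is, iff $D^bX(u)\ne\emptyset$. □

The following examples show that these conditions can fail under all the hypotheses of [8]. In each, $p=q=1$, $K=C=\mathbb R_+$, and all base points are zero. The three operators $M$ then coincide, so each example refutes all three theorems. The sets to which $M$ is applied are intervals, so using local efficiency would change nothing.

We use a standard type of function that is not proto-differentiable (see, e.g., [10, Section II]):

$$g(u)=u\sin(\ln|u|)\quad(u\neq0),\qquad g(0)=0.$$

It satisfies $|g(u)|\le|u|$, and it is Lipschitz because $|g'|\le\sqrt2$ away from $0$. Hence, for $u\ne0$, $u_n\to u$ and $t_n\downarrow0$,

$$g(t_nu_n)/t_n=u\sin(\ln(t_n|u|))+o(1).\tag{8}$$

By choosing $t_n$, the right side can be made to converge to any point of $[-|u|,|u|]$.

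In all three examples, $f$ is linear, and both $X(u)$ and $F(u)$ lie in $2|u|\mathbb B$. This gives the required directional compactness of order $1$. The remaining hypotheses in Remark 4.1 are immediate from the formulas for $f$, $F$ and $G$.

**Example 4.2** (the first equality fails) Let $m=l=1$, $f(x,u)=x$ and $X(u)=[g(u),2|u|]$. Then $F=X$ is Lipschitz and $G(u)=\{g(u)\}$. For $u\ne0$, (8) gives

$$E=[-|u|,2|u|],\qquad A=Q=[|u|,2|u|],\qquad D^bG(u)=\emptyset.$$

Thus $D^bG(u)\ne M(A)=\{|u|\}$. On the other hand, $A\cap M(E)=\emptyset$, in agreement with Theorem 4.1.

**Example 4.3** (the second equality fails with all sets nonempty) Let $m=1$, $l=2$ and $f(x,u)=x_1$. Let $X(u)$ be the segment joining $(0,g(u))$ to $(|u|,0)$. Then $F(u)=[0,|u|]$ is Lipschitz and $G(u)=\{0\}$.

Fix $u\ne0$. By (8), for one choice of $t_n$ and every $u_n\to u$, the segments $X_{t_n}(u_n)$ converge to the segment from $(0,|u|)$ to $(|u|,0)$. For another choice they converge to the segment from $(0,-|u|)$ to $(|u|,0)$. These two segments meet only at $(|u|,0)$, which lies in every $X_t(u)$. Hence $D^bX(u)=\{(|u|,0)\}$, and

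$$D^bG(u)=M(A)=\{0\}\ne\{|u|\}=M(Q).$$

**Example 4.4** (failure for every order) Let $m\ge1$, $l=1$, $f\equiv0$ and $X(u)=\{g(u)\}$. Then $F=G\equiv\{0\}$, which is Hölder continuous and directionally compact of every order. For $u\ne0$, (8) gives $D^bX(u)=\emptyset$. Therefore $D^{bm}G(u)=\{0\}$, while $M(Q)=\emptyset$.

**Remark 4.2** The proofs of Propositions 3.2(i) and 4.5 in [8] extract a limit along a subsequence and place it in an adjacent derivative. Such a limit is only known to lie in the contingent derivative. The proof of Theorem 4.1 above avoids this problem because minimality in $E$ forces all cluster points to coincide.

## 5 Conclusions

The hypotheses of Theorems 4.1–4.3 in [8] do not imply (1). They do imply (2), by a single argument for all three perturbation maps. The original conclusion is recovered if the constraint map is proto-differentiable in the direction considered. Under (H1)–(H4), Theorem 4.2 identifies every instance in which that conclusion is true.
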